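# How Many Dimensions It Takes to Obstruct a Positive Functional

Claude

*Autonomous unpublished manuscript*

Bratton⁽¹⁾ derives the duality theorem of linear programming from the extension of positive functionals, and gives a test for extending such a functional one dimension higher. A functional may pass this test in every direction and still have no positive extension to the whole space. We ask how many directions must be tried together before the failure shows.

The answers come from set theory. For ordered vector spaces in general, fewer than $\kappa$ directions always suffice if and only if $\kappa$ is an $\omega_1$-strongly compact cardinal (§3). For a nonzero functional on a subspace of $L^0[0,1]$, the number needed is either 1 or lies between the additivity and the covering number of the null sets, and both ends occur (§4). Martin's axiom is equivalent to an extension theorem for Archimedean vector lattices with the countable chain condition (§5). Finally, if the generalized continuum hypothesis holds and there is no measurable cardinal, the numbers occurring in ordered vector spaces are exactly 1 and the infinite cardinals that are not weakly compact (§6).

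## §1 - The material of the extension problem

An *ordered space* is a real locally convex space $E$ with a convex cone $P$ containing 0. When no topology is named, $E$ has its finest locally convex topology, so that all subspaces are closed and all functionals continuous. We then call it an *ordered vector space*. Bratton takes $P$ closed. We do not, but Prop. 2 will show that the same numbers arise either way. Dimension means algebraic dimension, and $(e)$ is the span of $e$.

**Def. 1** - Let $f$ be a positive continuous functional on a closed subspace $V$ of $E$. A subspace $W\supset V$ *obstructs* $f$ when $f$ has no positive continuous extension to $W$. If $E$ obstructs $f$, put

$$d(f)=\min\{\dim W/V : W \text{ obstructs } f\}.$$

A cardinal is an *obstruction number* when it equals $d(f)$ for some $f$ in an ordered vector space.

Thus $V$ is of type $\varepsilon$, in Bratton's sense, when no $f$ on $V$ is obstructed. His three-dimensional example has $d(f)=1$.

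There is a parallel question about programs. All our linear inequalities are non-strict, and each involves finitely many real unknowns. Consider the program

(I) Maximize $\sum_j a_jx_j$ subject to $x_j\ge0$ $(j\in J)$ and $\sum_j t_{ij}x_j\le b_i$ $(i\in I)$,

where $I,J$ are arbitrary sets and each sum has finitely many nonzero coefficients. Suppose it feasible, and let $v$ be its supremum. Let $v_\kappa$ be the infimum of the values obtained by retaining fewer than $\kappa$ of the constraints $i\in I$.

By the finite duality theorem, $v_{\aleph_0}$ is the value of Bratton's dual program for the product spaces $\mathbb R^J,\mathbb R^I$. He asked whether primal and dual values always agree, and it has long been known that they need not.⁽²⁾ We ask for which $\kappa$ one always has $v_\kappa=v$.

Countable subprograms do not suffice. Maximize $\tau$ subject to $\tau\le1$ and

$$|s|^2\,\tau\le\sum_{\alpha\in s}x_\alpha\qquad(s\subset\omega_1\text{ finite}).$$

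Infinitely many $x_\alpha$ have a common bound, so $v=0$. But countably many of them can be given the values $2,4,6,\dots$, so $v_{\aleph_1}=1$.

The classical criteria⁽³⁾ tell whether a positive functional extends. The size of the smallest obstruction does not seem to have been studied. The closest results concern *integer* unknowns, and go back to Łoś. Mycielski⁽⁴⁾ showed that, for infinite $\kappa$ below the first weakly inaccessible cardinal, $\mathbb N^\kappa$ has an open cover with no subcover of cardinality $<\kappa$. Lipparini⁽⁵⁾ identified this property with incompactness of the logic $L_{\omega_1\omega}$. Bagaria and Magidor⁽⁶⁾ characterized $\omega_1$-strong compactness by homomorphisms into $\mathbb Z$ and by products of Lindelöf spaces.

Those results rest on discrete choices, whereas the solutions of linear inequalities can be averaged. Our main task is to recover a point from an average while counting the dimensions spent. This is done by Lemmas 2 and 3. The results we quote, (A1)–(A8), are stated in the appendix.

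## §2 - What is elementary

**Prop. 1** - *Suppose $E$ obstructs $f$. If $d(f)$ is finite, it is 1. If $E$ is metrizable, then $d(f)\le\aleph_0$.*

Suppose $\dim W/V$ is finite and $f$ extends to every $V+(e)$. Let $W_0=V+\operatorname{span}(P\cap W)$. Choose $p_1,\dots,p_n\in P\cap W$ spanning $W_0$ modulo $V$, and put $e=\sum p_i$. Each element of $W_0$ is majorized by one of $V+(e)$, so $f$ extends positively to $W_0$ by (A1). Any further linear extension to $W$ is positive. It is continuous because $V$ is closed and of finite codimension in $W$. This proves the first assertion.

If $E$ is metrizable, (A2) gives $e_n\to0$ and $v_n\in V$ with $v_n\le e_n$ and $f(v_n)\ge n$. Then $V+\operatorname{span}\{e_n\}$ obstructs $f$. Q.E.D.

**Lemma 1** - *In an ordered vector space, let $W\supset V$. There is a set $D\subset P\cap W$, of cardinality at most $\max(\aleph_0,\dim W/V)$, such that every linear extension $\varphi$ of $f$ to $W$ which is $\ge0$ on $D$ is positive.*

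Let $(e_\alpha)$ be a basis of $W$ modulo $V$. For each finite set $s$ of indices, associate to a positive element $v+\sum_{\alpha\in s}c_\alpha e_\alpha$ the vector $(f(v),(c_\alpha))\in\mathbb R^{1+|s|}$. Put into $D$ countably many such elements whose vectors are dense among all those obtained. Q.E.D.

Each condition $\varphi(p)\ge0$, $p\in D$, is a linear inequality in the unknowns $\varphi(e_\alpha)$.

**Def. 2** - Let $\mathcal C$ be a family of subsets of a set $X$, and $H$ a vector space of real functions on $X$ containing 1. A *$\mathcal C$-mean* on $H$ is a functional $m$ such that $m(1)=1$, and $m(h)\ge0$ whenever $h\ge0$ outside a finite union of members of $\mathcal C$.

We write $m(A)$ for $m(1_A)$.

**Prop. 2** - *For an infinite cardinal $\kappa$ the following are equivalent.*

*(a) $\kappa$ is an obstruction number.*

*(b) There is an inconsistent system of $\kappa$ linear inequalities whose subsystems of cardinality $<\kappa$ are all consistent.*

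*(c) There are a set $X$, a family $\mathcal C$ of which no subfamily of cardinality $<\kappa$ covers $X$, and a function space $H\ni1$ of dimension $\le\kappa$ with no $\mathcal C$-mean.*

*(d) $\kappa=d(f)$, where $\dim V=2$ and $E$ is a vector lattice of functions with the pointwise order. In particular the cone is closed.*

To get (b) from (a), apply Lemma 1 to an obstructing $W$ with $\dim W/V=\kappa=d(f)$. A subsystem of cardinality $<\kappa$ involves fewer than $\kappa$ unknowns, and so is consistent.

To get (b) from (c), apply Lemma 1 to $H$, ordered as in Def. 2, with $V$ the constants. Fewer than $\kappa$ of the inequalities are satisfied by evaluation at a point outside the members of $\mathcal C$ that they involve.

Now assume (b). Write the system as $\ell_i(x)\ge0$, where the $\ell_i$ are affine functions on $X=\mathbb R^J$ and $|J|\le\kappa$. Then (c) holds with $\mathcal C$ the sets $\{\ell_i<0\}$ and $H$ the span of 1 and the coordinates.

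For (d), let $E$ consist of the functions $g$ on $X\times\{1,2,\dots\}$ for which there is a finite subsystem such that $\lim_n g(x,n)$ exists in $\mathbb R$ at each of its solutions $x$. This is a vector lattice. Let $u(x,n)=1/n$ and $V=\operatorname{span}\{1,u\}$, and put $f(1)=1$, $f(u)=0$.

If $\dim W/V<\kappa$, the finite subsystems attached to a basis of $W$ have a common solution $x$. Then $g\mapsto\lim_n g(x,n)$ is a positive extension of $f$ to $W$.

On the other hand, let $W$ be spanned by $V$, the coordinates $x_j$, and the functions $h_i(x,n)=n\,\ell_i^-(x)^2$. All of these lie in $E$. For $\delta>0$,

$$\ell_i+\delta h_i+\delta^{-1}u\ \ge\ \ell_i+2\ell_i^-\ \ge\ 0.$$

A positive extension $\varphi$ would satisfy $\varphi(\ell_i)\ge-\delta\varphi(h_i)$ for all $\delta>0$. The numbers $\varphi(x_j)$ would then solve the whole system. Hence $d(f)=\kappa$.

Finally, (d) implies (a). Q.E.D.

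Remark - In this example every positive functional on $V$ is a nonnegative combination of $f$ and evaluation at $n=1$. So the plane $V$ is of type $\varepsilon$ in every $W$ with $\dim W/V<\kappa$, but not in $E$.

## §3 - The general bound

**Theorem 1** - *For an uncountable cardinal $\kappa$ the following are equivalent.*

*(1) Every obstruction number is $<\kappa$.*

*(2) In every ordered bornological space, each obstructed functional has $d(f)<\kappa$.*

*(3) A system of linear inequalities is consistent whenever its subsystems of cardinality $<\kappa$ are.*

*(4) $v_\kappa=v$ for every feasible program (I).*

*(5) $\kappa$ is $\omega_1$-strongly compact.*

We need a form of an argument of Hewitt⁽⁷⁾ in which the dimensions are counted. Fix a set $\Sigma$ of $\mathfrak b$ nondecreasing functions $\mathbb N\to\mathbb N$ which no single function eventually dominates. For $z:X\to\mathbb N$, let $B(z)$ be spanned by the indicators of the sets $\{z\ge n\}$ and the functions $\sigma\circ z$, $\sigma\in\Sigma$. Its dimension is at most $\mathfrak b$.

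**Lemma 2** - *A functional $m$ on $B(z)$ which is positive for the pointwise order satisfies $m(\{z\ge n\})=0$ for some $n$.*

Put $t_n=m(\{z\ge n\})$. Then $\sigma(n)t_n\le m(\sigma\circ z)$. If all $t_n$ were positive, each $\sigma\in\Sigma$ would be eventually dominated by $n/t_n$. Q.E.D.

We now prove the theorem.

(5) ⇒ (2). Suppose that no $W$ with $\dim W/V<\kappa$ obstructs $f$. For each $s\in[E]^{<\kappa}$ choose a positive continuous extension $f_s$ to $V+\operatorname{span}s$. Take a countably complete fine ultrafilter on $[E]^{<\kappa}$, by (A3).

For each $x$, the real function $s\mapsto f_s(x)$ is defined and constant on a set of the ultrafilter. Call its value $\bar f(x)$. On any given countable set, $\bar f$ agrees with some $f_s$. Hence $\bar f$ is linear and positive, extends $f$, and is bounded on bounded sequences. As $E$ is bornological, $\bar f$ is continuous.

(2) ⇒ (1). The finest locally convex topology is bornological.

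(1) ⇒ (3). A counterexample to (3) has an inconsistent subsystem of least cardinality $\lambda\ge\kappa$. By Prop. 2, $\lambda$ is an obstruction number.

(3) ⇒ (5). Given a set $S$, let $X=[S]^{<\kappa}$. Introduce an unknown $m(g)$ for each $g\in\mathbb R^X$. Require that $m$ be linear and positive, that $m(1)=1$, and that $m(\{x:a\in x\})=1$ for each $a\in S$. Fewer than $\kappa$ of these conditions are satisfied by a point evaluation, so such an $m$ exists.

Extend the filter $\{A:m(A)=1\}$ to an ultrafilter, which is then fine. By Lemma 2, in each countable partition of $X$ some finite union of pieces belongs to the filter. Thus one piece belongs to the ultrafilter, which is therefore countably complete.

(3) ⇒ (4). Clearly $v\le v_\kappa$. For real $t<v_\kappa$, adjoin $\sum a_jx_j\ge t$ to the constraints. All subsystems of cardinality $<\kappa$ are consistent, so $v\ge t$.

(4) ⇒ (3). Let $\sum_j t_{ij}x_j\le b_i$ be a system whose subsystems of cardinality $<\kappa$ are consistent. Maximize $\tau$ subject to

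$$\tau,x'_j,x''_j\ge0,\qquad \tau\le1,\qquad \sum_j t_{ij}(x_j'-x_j'')\le\tau b_i .$$

This program is feasible and has $v_\kappa=1$. So some feasible point has $\tau>0$, and $(x'-x'')/\tau$ solves the system. Q.E.D.

Remarks - 1. An $\omega_1$-strongly compact cardinal is at least as large as the first measurable cardinal. So ZFC, if consistent, does not prove that the obstruction numbers are bounded at all. By Prop. 2 this remains so for closed cones and two-dimensional $V$.

2\. Some condition on the topology is needed in (2). Let $\kappa$ be any infinite regular cardinal. Give $E=\mathbb R^{(\kappa)}\times\mathbb R^{(\kappa)}$, the space of pairs of finitely supported vectors, the weak topology defined by the coordinates and the functionals

$$\varphi_\beta(x,y)=\sum_\alpha x_\alpha+\sum_{\alpha\ge\beta}y_\alpha\qquad(\beta<\kappa).$$

Take $V=\{y=0\}$, $P=\{x=0\}$ and $f=\varphi_0|_V$. The only positive extension to $E$ is $\sum x_\alpha$. It agrees with some $\varphi_\beta$ on each $W$ with $\dim W/V<\kappa$. But it is discontinuous on $E$, since a continuous functional has equal coefficients at $x_\alpha$ and $y_\alpha$ for all large $\alpha$. Thus $d(f)=\kappa$.

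## §4 - Measurable functions

Let $L^0$ be the ordered vector space of classes of finite measurable functions on $[0,1]$. We identify this measure space with $2^{\mathbb N}$ under the coin-tossing measure $\mu$. It is classical that $L^0$ has no nonzero positive functional. The next theorem measures how soon the failure appears.

**Theorem 2** - *Let $f\ne0$ be a positive functional on a subspace $V$ of $L^0$. Then either $d(f)=1$ or*

$$\operatorname{add}(\mathcal N)\le d(f)\le\operatorname{cov}(\mathcal N).$$

*The three values $1$, $\operatorname{add}(\mathcal N)$, $\operatorname{cov}(\mathcal N)$ are attained by restricting the integral, respectively, to $L^\infty$, to a suitable closed subspace of $L^2$, and to the constants.*

The bounds come from two lemmas. The first recovers a point from a mean without spending the $\mathfrak b$ dimensions of Lemma 2.

**Lemma 3** - *Let $\kappa$ be infinite, and let $\mathcal C$ be a cover of $2^{\mathbb N}$ by at most $\kappa$ sets of type $G_\delta$. Then some space of Borel functions, containing 1 and of dimension $\le\kappa$, has no $\mathcal C$-mean.*

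Write $[t]$ for the set of sequences beginning with the finite word $t$. For each $N\in\mathcal C$ there is a set $T_N$ of words such that

$$x\in N\iff\text{infinitely many initial segments of }x\text{ lie in }T_N.$$

Indeed, write $N=\bigcap U_k$ with the $U_k$ open and decreasing. At stage $k$, put into $T_N$ the minimal words $t$ with $|t|\ge k$ and $[t]\subset U_k$. A point has exactly one initial segment of stage $k$ if it lies in $U_k$, and none otherwise.

Define $g_N=0$ on $N$, and

$$g_N=\sum_{t\in T_N}2^{|t|}\,1_{[t]}\quad\text{outside }N,$$

where the sum is finite. Let $H$ be spanned by all the $1_{[t]}$ and the $g_N$. Suppose $m$ is a $\mathcal C$-mean on $H$.

Starting from the empty word, pass at each step to a half with at least as much mass as the other. This produces a point $x$ with $m([t])\ge2^{-|t|}$ for every initial segment $t$ of $x$. Choose $N\in\mathcal C$ containing $x$. For each $q$ there are $q$ initial segments $t_1,\dots,t_q$ of $x$ in $T_N$, and

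$$m(g_N)\ge\sum_{i=1}^q2^{|t_i|}m([t_i])\ge q .$$

This is impossible. Q.E.D.

**Lemma 4**⁽⁸⁾ - *Given fewer than $\operatorname{add}(\mathcal N)$ functions $g_\alpha\in L^0$, there are $e\in L^0$ and constants $c_\alpha$ with $|g_\alpha|\le c_\alpha e$.*

We may suppose the $g_\alpha$ take values in $\mathbb N$. Let $D$ be the countable set of continuous functions $2^{\mathbb N}\to\mathbb N$. Choose $s_{\alpha n}\in D$ with $\mu(s_{\alpha n}\ne g_\alpha)\le4^{-n-2}$. Put $t_{\alpha0}=s_{\alpha0}$ and $t_{\alpha n}=|s_{\alpha n}-s_{\alpha,n-1}|$. Then

$$g_\alpha\le\sum_n t_{\alpha n}\ \text{ a.e.},\qquad\mu(t_{\alpha n}\ne0)\le4^{-n}.$$

By (A4) there are sets $S(n)\subset D$, with $|S(n)|\le3^n$, such that for each $\alpha$ one has $t_{\alpha n}\in S(n)$ for all large $n$. Remove from $S(n)$ every $t$ with $\mu(t\ne0)>4^{-n}$. By the Borel–Cantelli lemma,

$$e=1+\sum_n\sum_{t\in S(n)}t$$

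is finite a.e. Each $g_\alpha$ is at most $e$ plus a bounded function. Q.E.D.

*The two bounds.* Every null set lies in a null $G_\delta$. So Lemma 3 gives a space $H$ of dimension $\le\operatorname{cov}(\mathcal N)$ with no $\mathcal C$-mean, where $\mathcal C$ consists of null sets. Choose $v\in V$ with $f(v)=1$. If $\varphi$ were a positive extension to $V+|v|H$, then $\varphi(|v|)\ge1$, and $h\mapsto\varphi(|v|h)/\varphi(|v|)$ would be a $\mathcal C$-mean. Hence $d(f)\le\operatorname{cov}(\mathcal N)$.

Suppose $d(f)\ne1$ and $\dim W/V<\operatorname{add}(\mathcal N)$. Apply Lemma 4 to a basis of $W$ modulo $V$. Extend $f$ to $V+(e)$, and then by (A1) to $W+(e)$. Thus $W$ does not obstruct $f$.

*The values $1$ and $\operatorname{cov}(\mathcal N)$.* The integral on $L^\infty$ is obstructed by adjoining one positive nonintegrable function.

Let $V$ be the constants, and let $\dim W/V<\operatorname{cov}(\mathcal N)$. Choose representatives for a basis of $W$ containing 1. Since $\operatorname{cov}(\mathcal N)$ is uncountable, the set $D$ of Lemma 1 has fewer than $\operatorname{cov}(\mathcal N)$ elements. So at some point they are all $\ge0$. Evaluation there is a positive extension, and hence $d(f)=\operatorname{cov}(\mathcal N)$.

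*The value $\operatorname{add}(\mathcal N)$.* Take the Kashin–Krivine decomposition $L^2=V_0\oplus V_0^\perp$ of (A5), and put $V=V_0+(1)$. This subspace is closed in both $L^1$ and $L^2$, and $V^\perp\subset V_0^\perp$. So there is a constant $C$ with

$$\|y\|_2\le C\|y\|_1\qquad(y\in V\cup V^\perp).$$

Let $f$ be the integral on $V$.

We first show that $d(f)\ne1$. Given $e\in L^0$, choose a set $K$ on which $e$ is bounded, with $C\,\mu(K^c)^{1/2}\le\frac12$. If $v\in V$ is $\ge0$ on $K$, then

$$\int v^-\le\mu(K^c)^{1/2}\|v\|_2\le\tfrac12\|v\|_1,$$

so $\int v\ge0$. Thus $f$ is positive for the larger cone of functions that are $\ge0$ on $K$. For that cone, $V$ majorizes $V+(e)$, and (A1) gives the extension.

It remains to show that $d(f)\le\operatorname{add}(\mathcal N)$. Every positive extension $\varphi$ of $f$, to any $W$, satisfies

$$\Big|\varphi(h)-\int h\Big|\le2C\|h\|_2\qquad(h\in W\cap L^2).\tag{$*$}$$

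For the functional $y\mapsto\int hy$ on $V^\perp$ is bounded by $C\|h\|_2\|y\|_1$. By the Hahn–Banach theorem it is represented by some $w\in L^\infty$ with $\|w\|_\infty\le C\|h\|_2$. Then $h-w\in V$, so $w\in W$ and $\varphi(h)-\int h=\varphi(w)-\int w$. Positivity gives $|\varphi(w)|\le\|w\|_\infty$, and $(*)$ follows.

For each $n$ choose independent sets $A_{nk}$, $k\in\mathbb N$, of measure $2^{-n}$. Let $\Gamma\subset\mathbb N^{\mathbb N}$ be a family of cardinality $\operatorname{add}(\mathcal N)$ that cannot be captured in the sense of (A4). Let $W$ be spanned by $V$, the indicators of the $A_{nk}$, and the a.e. finite functions

$$g_\sigma=\sum_n2^n\,1_{A_{n,\sigma(n)}}\qquad(\sigma\in\Gamma).$$

Suppose $\varphi$ is a positive extension to $W$, and put

$$S(n)=\{k:\varphi(A_{nk})<2^{-n-1}\}.$$

Since $\sum_n2^n\varphi(A_{n,\sigma(n)})\le\varphi(g_\sigma)$, each $\sigma\in\Gamma$ has $\sigma(n)\in S(n)$ for all large $n$.

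Now take $q$ elements of $S(n)$, and let $h$ be the sum of $2^{-n}-1_{A_{nk}}$ over them. Then

$$\int h=0,\qquad\|h\|_2^2\le q2^{-n},\qquad\varphi(h)\ge q2^{-n-1}.$$

By $(*)$, $q\le16C^22^n$. Hence $|S(n)|\le3^n$ for large $n$. After emptying finitely many $S(n)$ we have captured $\Gamma$, a contradiction. Q.E.D.

Remark - In the language of prices, any family of fewer than $\operatorname{cov}(\mathcal N)$ random payoffs can be given finite prices, with the payoff 1 priced at 1, so that no a.e. nonnegative combination has negative price. Some family of $\operatorname{cov}(\mathcal N)$ payoffs cannot. Whether this is always possible for $\aleph_1$ payoffs is therefore independent of ZFC.

## §5 - Martin's axiom

A vector lattice satisfies the *countable chain condition* (ccc) when every family of pairwise disjoint nonzero elements is countable.

**Theorem 3** - *For an infinite cardinal $\kappa$ the following are equivalent.*

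*(1) Martin's axiom $\mathrm{MA}_\kappa$ holds.*

*(2) In every Archimedean ccc vector lattice, each positive functional on a one-dimensional subspace extends positively to every larger subspace of dimension $\le\kappa$.*

To reach (1) from Lemma 3 we must describe $\kappa$ integers by a single point of $2^{\mathbb N}$. We use the almost disjoint coding of Martin and Solovay.⁽⁹⁾

Let $\kappa\le2^{\aleph_0}$. Fix infinite sets $A_{\alpha k}\subset\mathbb N$ $(\alpha<\kappa,\ k\in\mathbb N)$ with pairwise finite intersections. Identify $2^{\mathbb N}$ with the subsets of $\mathbb N$. Say that $r$ *marks* $(\alpha,k)$ when $r\cap A_{\alpha k}$ is finite. Say that $r$ *codes* $z\in\mathbb N^\kappa$ *on* $S\subset\kappa$ when, for $\alpha\in S$, it marks $(\alpha,k)$ exactly if $k=z(\alpha)$.

For a finite partial function $t$ from $\kappa$ to $\mathbb N$, let $[t]\subset\mathbb N^\kappa$ be the cylinder of its extensions. Put

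$$M_\alpha=\{r:r\text{ marks no pair }(\alpha,k)\},\qquad M_t=\{r:r\text{ marks every pair in }t\}.$$

**Lemma 5** - *Suppose the cylinders $[t]$, $t\in\mathcal T$, cover $\mathbb N^\kappa$. Let $\mathcal C$ consist of the $M_\alpha$ and the $M_t$, $t\in\mathcal T$. Then some space of Borel functions, containing 1 and of dimension $\le\kappa$, has no $\mathcal C$-mean. Moreover, if $r$ codes $z$ on $S$, then $r$ lies in no $M_\alpha$ with $\alpha\in S$, and in no $M_t$ with $\operatorname{dom}t\subset S$ and $z\notin[t]$.*

If $r$ lies in no $M_\alpha$, choose $z$ so that all the pairs $(\alpha,z(\alpha))$ are marked. Then $z\in[t]$ for some $t\in\mathcal T$, so $r\in M_t$. Thus $\mathcal C$ covers $2^{\mathbb N}$.

Each $M_\alpha$ is a $G_\delta$, and each $M_t$ is a countable union of closed sets. Replace the $M_t$ by these closed sets and apply Lemma 3. A $\mathcal C$-mean would also be a mean for the new family. The last assertion follows from the definitions. Q.E.D.

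(2) ⇒ (1). Suppose $\mathrm{MA}_\kappa$ fails. Decreasing $\kappa$, we may assume $\kappa\le2^{\aleph_0}$. By (A6) there are a complete ccc Boolean algebra $\mathbb B$ and $\kappa$ maximal antichains such that no proper filter meets them all. Enumerate them as $(b_{\alpha k})_{k\in\mathbb N}$, padding with zeros. Let $\mathcal T$ consist of the $t$ with $\bigwedge_{\alpha\in\operatorname{dom}t}b_{\alpha,t(\alpha)}=0$. The corresponding cylinders cover $\mathbb N^\kappa$, since a point outside them would generate such a filter.

Forcing with $\mathbb B$ adds a function $z$ extending no $t\in\mathcal T$. Follow this by the forcing of (A7), which adds a set $r$ coding $z$ on $\kappa$. The two-step iteration is ccc.

Let $\mathcal I$ be the family of Borel sets of the ground model which, when reinterpreted, are forced by every condition to omit $r$. It is a proper $\sigma$-ideal, and it contains $\mathcal C$ by the last assertion of Lemma 5. Borel sets outside $\mathcal I$ with pairwise intersections in $\mathcal I$ give an antichain in the iteration, so any family of them is countable.

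The Borel functions modulo $\mathcal I$ therefore form an Archimedean ccc vector lattice. By Lemma 5, the positive functional $c\cdot1\mapsto c$ is obstructed by a subspace of dimension $\le\kappa$.

(1) ⇒ (2). We may suppose $V=(u)$ and $f(u)=1$, so that $u\not\le0$. By (A8), regard $E$ as an order dense sublattice of $C^\infty(\Omega)$. The compact space $\Omega$ is ccc, because each nonempty open set supports a nonzero element of $E$.

Let $W\ni u$ have dimension $\le\kappa$. Each element of a basis of $W$ is finite on a dense open set. By $\mathrm{MA}_\kappa$, the nonempty open set $\{u>0\}$ contains a point $\omega$ at which they are all finite. Then $w\mapsto w(\omega)/u(\omega)$ is a positive linear extension. Q.E.D.

## §6 - The obstruction numbers

**Theorem 4** -

*(1) Every infinite cardinal below the first weakly inaccessible cardinal is an obstruction number.*

*(2) No weakly compact cardinal is an obstruction number.*

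*(3) Assume the generalized continuum hypothesis. Below the first measurable cardinal, the obstruction numbers are exactly 1 and the infinite cardinals that are not weakly compact.*

A restriction "below the first" is void when there is no such cardinal. Thus (3) gives the complete list in the constructible universe.

Call a space of functions on a set *atomizing* when it contains 1 and the indicators of points, and every pointwise positive functional that vanishes on these indicators vanishes at 1. If $\kappa$ carries an atomizing space of dimension $\le\kappa$, then Prop. 2(c) holds with $\mathcal C$ the singletons. The next lemma adapts Ulam's argument.⁽¹⁰⁾

**Lemma 6** - *Let $\kappa$ be an uncountable cardinal which is a successor or singular. If each infinite $\lambda<\kappa$ carries an atomizing space of dimension $\le\kappa$, so does $\kappa$.*

Suppose $Y\subset\kappa$ is partitioned into $\lambda$ pieces, possibly empty, where $\aleph_0\le\lambda<\kappa$. Compose an atomizing space on $\lambda$ with the partition map, and extend by 0 outside $Y$. This attaches to the partition a space of dimension $\le\kappa$. A positive functional on it which vanishes on all the pieces vanishes on $Y$.

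If $\kappa$ is singular, partition it into $\operatorname{cf}\kappa$ infinite sets of smaller cardinality. Take the sum of the spaces attached to this partition and to the partitions of its pieces into points.

If $\kappa=\lambda^+$, choose injections $e_\beta:\beta\to\lambda$ for $\beta<\kappa$, and put

$$Y_{\alpha\xi}=\{\beta>\alpha:e_\beta(\alpha)=\xi\}.$$

For each $\alpha$, these sets and the points $\beta\le\alpha$ partition $\kappa$ into $\lambda$ pieces. Take the sum of the spaces attached to these $\kappa$ partitions, and let $m$ be positive on it and zero on points.

For fixed $\xi$ the $Y_{\alpha\xi}$ are disjoint, so only countably many have positive mass. Hence some $\alpha$ has $m(Y_{\alpha\xi})=0$ for all $\xi<\lambda$. The partition belonging to this $\alpha$ gives $m(1)=0$. Q.E.D.

On $\mathbb N$, the span of 1, the indicators of points, and $g(n)=n$ is atomizing, because $g+q\sum_{n<q}1_{\{n\}}\ge q$ for every $q$. Assertion (1) follows by induction.

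For (2), suppose $d(f)=\kappa$ is weakly compact. Let $(e_\alpha)_{\alpha<\kappa}$ be a basis modulo $V$ of an obstructing $W$. The positive extensions of $f$ to the spaces $V+\operatorname{span}\{e_\alpha:\alpha<\beta\}$, $\beta<\kappa$, form a tree. Its levels are nonempty and of cardinality $<\kappa$. A branch of length $\kappa$ extends $f$ to $W$, a contradiction.

For (3), the finite case is settled by Prop. 1 and Bratton's example, and $\aleph_0$ by (1). Let $\kappa$ be uncountable and below the first measurable cardinal.

If $|Y|<\kappa$, every positive $m$ on $\mathbb R^Y$ with $m(1)=1$ gives mass 1 to a finite set. Otherwise the sets of mass 1 would lie in a nonprincipal ultrafilter, which would be countably complete by Lemma 2. Thus for infinite $\lambda<\kappa$ the space $\mathbb R^\lambda$ is atomizing, and its dimension is $2^\lambda\le\kappa$. Lemma 6 now applies unless $\kappa$ is inaccessible.

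If $\kappa$ is inaccessible but not weakly compact, there is a tree $T$ of height $\kappa$, with nonempty levels $T_\gamma$ of cardinality $<\kappa$ and no branch of length $\kappa$. Let $\mathcal C$ consist of the initial parts $\bigcup_{\beta<\gamma}T_\beta$, $\gamma<\kappa$. Define $\pi_\gamma:T\to T_\gamma$ as the projection along the tree on nodes of height $\ge\gamma$, and arbitrarily elsewhere. Let $H$ be spanned by the functions $h\circ\pi_\gamma$, $h\in\mathbb R^{T_\gamma}$. Its dimension is at most $\kappa$.

A $\mathcal C$-mean on $H$ would induce finitely supported probabilities on the levels, compatible with the projections. Their supports would form an inverse system of nonempty finite sets, and a point of its limit would be a branch of length $\kappa$. So Prop. 2(c) holds. Q.E.D.

We finish by comparing linear inequalities with arbitrary closed conditions on integer unknowns.

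**Theorem 5** - *If $\kappa$ is an infinite obstruction number, then $\mathbb N^\kappa$ has an open cover with no subcover of cardinality $<\kappa$. The converse holds for infinite $\kappa$ when $\kappa\ge\mathfrak b$ or $\kappa\le\mathfrak p$. In particular it holds for all $\kappa\ge2^{\aleph_0}$, and under Martin's axiom for all infinite $\kappa$.*

The system in Prop. 2(b) gives such a cover of $\mathbb R^\kappa$, by the sets where the individual inequalities fail. Since $\mathbb R$ is a continuous image of $\mathbb N^{\mathbb N}$, the space $\mathbb R^\kappa$ is a continuous image of $\mathbb N^\kappa$. Pull the cover back.

For the converse, refine the cover to one by cylinders $[t]$, $t\in\mathcal T$. There are at most $\kappa$ cylinders. We verify Prop. 2(c).

Suppose $\kappa\ge\mathfrak b$. Let $\mathcal C$ be this cover. Let $H$ be spanned by the indicators of its members and the spaces $B(z_\alpha)$, where the $z_\alpha$ are the coordinates. Then $\dim H\le\kappa$.

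If $m$ is a $\mathcal C$-mean on $H$, Lemma 2 gives $n_\alpha\ge1$ with $m(\{z_\alpha\ge n_\alpha\})=0$. The compact set $\prod_\alpha\{0,\dots,n_\alpha-1\}$ is covered by finitely many members of $\mathcal C$, which involve a finite set $s$ of coordinates. These members, with the sets $\{z_\alpha\ge n_\alpha\}$ for $\alpha\in s$, cover all of $\mathbb N^\kappa$. All have mass 0, contradicting $m(1)=1$.

Suppose $\kappa\le\mathfrak p$. Take $\mathcal C$ and the function space from Lemma 5. A subfamily of $\mathcal C$ of cardinality $<\kappa$ involves fewer than $\kappa$ cylinders, and a set $S$ of fewer than $\kappa$ coordinates. Choose $z$ outside those cylinders. By (A7), some $r$ codes $z$ on $S$, and this $r$ is not covered by the subfamily. Q.E.D.

Remark - Theorem 4(1) therefore contains Mycielski's theorem, and strengthens it to covers of $\mathbb R^\kappa$ by open half-spaces. By Lipparini's theorem, for the cardinals $\kappa$ covered by the converse, compactness at $\kappa$ for linear inequalities is equivalent to $(\kappa,\kappa)$-compactness of the whole logic $L_{\omega_1\omega}$.

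Question: Does the converse in Theorem 5 hold when $\mathfrak p<\kappa<\mathfrak b$? We have not settled this. By Theorem 4, a counterexample would require a weakly inaccessible cardinal below $\mathfrak b$.

## § Appendix - Cardinals and quoted theorems

We work in ZFC. The set of subsets of $S$ of cardinality $<\kappa$ is written $[S]^{<\kappa}$. An ultrafilter on it is *fine* when it contains $\{x:a\in x\}$ for each $a\in S$. A cardinal is *weakly inaccessible* when it is an uncountable regular limit cardinal. A cardinal $\kappa$ is *weakly compact* when it is uncountable and strongly inaccessible, and every tree of height $\kappa$ with levels of cardinality $<\kappa$ has a branch of length $\kappa$.

The following four cardinals lie between $\aleph_1$ and $2^{\aleph_0}$, and equal $2^{\aleph_0}$ under Martin's axiom.⁽¹¹⁾

- $\operatorname{add}(\mathcal N)$ is the least number of null sets whose union is not null.
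- $\operatorname{cov}(\mathcal N)$ is the least number of null sets covering $[0,1]$.
- $\mathfrak b$ is the least size of a subset of $\mathbb N^{\mathbb N}$ not eventually dominated by one function.
- $\mathfrak p$ is the least size of a family of subsets of $\mathbb N$ whose finite intersections are infinite, but for which no infinite set is contained, up to a finite set, in every member.

**(A1)** (M. Riesz)⁽³⁾ If every element of an ordered vector space is majorized by an element of a subspace $V$, then every positive functional on $V$ has a positive extension.

**(A2)** (Bauer, Namioka)⁽³⁾ A functional on $V$ has a positive continuous extension to $E$ if and only if it is bounded above on $V\cap(U-P)$ for some neighborhood $U$ of 0.

**(A3)**⁽⁶⁾ An uncountable $\kappa$ is *$\omega_1$-strongly compact* when every $\kappa$-complete filter extends to a countably complete ultrafilter. Equivalently, every $[S]^{<\kappa}$ carries a countably complete fine ultrafilter. There is then a measurable cardinal $\le\kappa$.

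**(A4)** (Bartoszyński)⁽¹¹⁾ Say that $\Gamma\subset\mathbb N^{\mathbb N}$ can be *captured* when there are sets $S(n)$, with $|S(n)|\le3^n$, such that each $\sigma\in\Gamma$ has $\sigma(n)\in S(n)$ for all large $n$. The least size of a family that cannot be captured is $\operatorname{add}(\mathcal N)$. Any finite bounds tending to infinity may replace $3^n$.

**(A5)** (Krivine, Kashin)⁽¹²⁾ There is a closed subspace $V_0$ of $L^2[0,1]$ such that the $L^1$ and $L^2$ norms are equivalent on both $V_0$ and $V_0^\perp$.

**(A6)**⁽⁹⁾ $\mathrm{MA}_\kappa$ has two equivalent forms. In a compact Hausdorff ccc space, any $\kappa$ dense open sets have dense intersection. In a complete ccc Boolean algebra, any $\kappa$ maximal antichains are met by one proper filter. The axiom fails for $\kappa=2^{\aleph_0}$.

**(A7)** (Solovay, Bell)⁽⁹⁾ Let $\mathcal A$ be a family of infinite subsets of $\mathbb N$ with pairwise finite intersections, and let $\mathcal B\subset\mathcal A$. A $\sigma$-centered, hence ccc, forcing adds a set $r$ such that, for $A\in\mathcal A$, the set $r\cap A$ is finite exactly when $A\in\mathcal B$. If $|\mathcal A|<\mathfrak p$, such a set already exists.

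**(A8)** (Maeda, Ogasawara)⁽¹³⁾ Every Archimedean vector lattice is an order dense sublattice of some $C^\infty(\Omega)$. This is the lattice of continuous extended-real functions, finite on a dense open set, on an extremally disconnected compact Hausdorff space $\Omega$. The operations are pointwise wherever the functions concerned are finite.

## Footnotes

(1) D. Bratton, *The duality theorem in linear programming*, Cowles Commission Discussion Paper, Mathematics No. 427 (1955). See Prop. 2 of the section on extension of positive functionals.

(2) For Gale's example and its history, see C. Zălinescu, *On the duality gap and Gale's example in conic linear programming*, arXiv:2205.12631.

(3) H. Bauer, *Über die Fortsetzung positiver Linearformen*, Bayer. Akad. Wiss. Math.-Nat. Kl. Sitzungsber. (1957), 177–190; I. Namioka, Mem. Amer. Math. Soc. 24 (1957); H. H. Schaefer, *Topological Vector Spaces*, Ch. V. See also H. Mirkil, Canad. J. Math. 9 (1957), 1–4, and B. Anger and J. Lembcke, Pacific J. Math. 54 (1974).

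(4) J. Mycielski, *$\alpha$-incompactness of $N^\alpha$*, Bull. Acad. Polon. Sci. 12 (1964), 437–438; J. Łoś, *Linear equations and pure subgroups*, ibid. 7 (1959). The use of weak compactness in such questions goes back to H. J. Keisler and A. Tarski, Fund. Math. 53 (1964), 225–308.

(5) P. Lipparini, *Compactness of $\omega^\lambda$ for $\lambda$ singular*, arXiv:1304.0486, Theorem 1, completing work of Mrówka.

(6) J. Bagaria and M. Magidor, *Group radicals and strongly compact cardinals*, Trans. Amer. Math. Soc. 366 (2014), and *On $\omega_1$-strongly compact cardinals*, J. Symbolic Logic 79 (2014), following work of K. Eda and Y. Abe. For (A3) as stated, see T. Usuba, arXiv:2001.02124, Theorems 1.7 and 1.8.

(7) E. Hewitt, *Linear functionals on spaces of continuous functions*, Fund. Math. 37 (1950), 161–189.

(8) This lemma is in substance due to D. H. Fremlin; see his *Measure Theory*, vol. 5, §529.

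(9) D. A. Martin and R. M. Solovay, *Internal Cohen extensions*, Ann. Math. Logic 2 (1970), 143–178. The passage from a failure of the axiom to a ccc ideal of Borel sets is also theirs. See further K. Kunen, *Set Theory* (1980), Ch. II, and M. G. Bell, Fund. Math. 114 (1981), 149–157.

(10) S. Ulam, *Zur Masstheorie in der allgemeinen Mengenlehre*, Fund. Math. 16 (1930), 140–150.

(11) T. Bartoszyński, *Additivity of measure implies additivity of category*, Trans. Amer. Math. Soc. 281 (1984), 209–213; A. Blass, *Combinatorial cardinal characteristics of the continuum*, in the *Handbook of Set Theory*. The independent sets in §4 are borrowed from the proof of (A4).

(12) J.-L. Krivine, *Sur un théorème de Kashin*, Publ. Math. Univ. Paris VII 20 (1984), 21–26; B. S. Kashin, *On a special orthogonal decomposition of the space $L^2(0,1)$*, Math. Notes 95 (2014), 570–572.

(13) W. A. J. Luxemburg and A. C. Zaanen, *Riesz Spaces I* (1971), Ch. 7.
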